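\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,mathtools}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\F}{\mathbb F_q}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\PS}{P_{\mathcal S}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Typical sumsets of any number of nested linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take $K$ nested random linear codes of length $n$ over a prime field $\F$, with rates $R_1\ge\dots\ge R_K$. Draw one codeword uniformly from each code and add them as integer vectors. For $K=2$, Zhu and Gastpar found the exponential size of the set in which this sum typically lies. We find it for every fixed $K$ and $q$, provided that the smallest code dimension tends to infinity. The exponent is $\min_{1\le j\le K}\{R_1+D_j+R_{j+1}+\dots+R_K\}$, where $D_j+\log q$ is the entropy of a sum of $j$ independent uniform $q$-ary digits. We also determine the probability of the observed sum up to a factor that is bounded in probability. For two codes, or for $K$ codes of equal rate, with dimensions at least $2\log n$, this gives the size of the smallest set of probability $1-\epsilon$ up to a factor polynomial in $n$. For arbitrary nested linear codes, the same exponent bounds the normalized entropy of the sum from above. As an application, we obtain the rate region, up to its boundary, of cosets of nested linear codes on the $K$-user $q$-ary adder channel.
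\end{abstract}

\section{Introduction}

When several transmitters use nested linear codes, the modulo sum of their codewords is again a codeword. Compute-and-forward \cite{NG} rests on this fact. An additive channel, however, adds its inputs over the reals. The resulting integer sum consists of the modulo sum together with a vector of carries, and the carries need not obey the parity checks of the code. It is therefore natural to ask how many values the integer sum typically takes. This is a sumset problem in which elements are weighted by their probabilities, in the spirit of sumset theory for entropy \cite{Tao}.

Zhu and Gastpar \cite{ZG} posed this problem and solved it for two codewords, to first order in the exponent. They showed that two nested random linear codes with rates $R_1\ge R_2$ have a typical sumset of size
\begin{align}
2^{n\min\{R_1+R_2,\;R_1+D(q)\}+o(n)},\label{eq:ZG}
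\end{align}
where $D(q)=H(U_1+U_2)-\log q$ for independent uniform digits $U_1,U_2$. In a network, though, a receiver usually hears more than two codewords. Formula (\ref{eq:ZG}) cannot be iterated, since the integer sum of two codewords is not distributed uniformly on a linear code.

There is a further difficulty. Two pairs of codewords with the same sum must differ by a pair of the form $(\ve c,-\ve c)$. For $K$-tuples, the rows of the difference can span any subspace of the sum-zero hyperplane in $\F^K$, and each subspace is a possible bottleneck. Conditions indexed by subspaces are familiar for random linear codes. They appear in the achievable regions of Lim, Feng, Pastore, Nazer and Gastpar \cite{LFPNG}, in the study of homologous codes by Sen and Kim \cite{SK}, and in the threshold theorem of Mosheiff, Resch, Ron-Zewi, Silas and Wootters \cite{MRRSW}. These general results leave an optimization over $q^{\Theta(K^2)}$ subspaces to be solved in each instance.

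In this paper we solve this optimization for the integer sum, for every prime $q$, every $K$ and all rates. Only $K$ subspaces matter, and this gives a closed formula for the size of the typical sumset (Theorem \ref{thm:main}). The main step is an inequality saying that $r$ linear forms in $s$ uniform digits carry at most a fraction $r/s$ of the information that these digits carry about a longer sum (Lemma \ref{lem:key}). We also describe the probability of the observed sum up to a factor that is bounded in probability (Theorem \ref{thm:fine}). Both results concern random codes whose smallest dimension tends to infinity. When that dimension is at least $2\log n$, the $o(n)$ in (\ref{eq:ZG}) can be replaced, for sets of a fixed probability, by an explicit second-order term and an error $O(\log n)$ (Theorem \ref{thm:second}). We close with an application to the adder channel.

\section{Typical sumsets of nested linear codes}

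\subsection{Preliminaries and notations}

A prime $q$ and an integer $K\ge2$ are fixed throughout. We write $[a:b]=\{a,\dots,b\}$ and identify $\F$ with $[0:q-1]$. Addition over $\F$ is written $\oplus$, integer addition is written $+$, and matrix products are over $\F$. The sum of two subspaces is written $L+L'$. Logarithms are to base $2$, and $a\doteq 2^{nb}$ means $\log a=nb+o(n)$. An event holds \emph{asymptotically almost surely} (a.a.s.) if its probability over the choice of the code tends to $1$.

Let $U_1,U_2,\dots$ be independent and uniform on $[0:q-1]$. Let $p_j$ be the distribution of $S_j:=U_1+\dots+U_j$, and put
\begin{align}
H_j:=H(S_j),\qquad D_j:=H_j-\log q,\qquad \Delta_j:=H_j-H_{j-1},
\end{align}
with $H_0=0$. Thus $D_1=0$, and $D_2$ is the constant $D(q)$ of \cite{ZG}. The increments $\Delta_j$ are positive and strictly decreasing (Appendix \ref{app:D}).

\subsection{Problem statement and main results}

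Let $n\ge k_1\ge\dots\ge k_K\ge1$ and $R_i:=\frac{k_i}{n}\log q$. Given $\ve G\in\F^{n\times k_1}$, let $\mathcal C_i$ be the span of its first $k_i$ columns. Every chain $\mathcal C_1\supseteq\dots\supseteq\mathcal C_K$ of linear codes with these dimensions arises in this way. In the \emph{random ensemble}, the entries of $\ve G$ are independent and uniform. Each code may be shifted by a fixed vector, and we collect the shifts as the columns of $\ve d\in\F^{n\times K}$.

Let $\mathcal M$ be the space of $k_1\times K$ matrices whose $i$-th column vanishes below row $k_i$. Let $\ve M$ be uniform on $\mathcal M$ and independent of $\ve G$, and put
\begin{align}
\ve T:=\ve G\ve M\oplus\ve d .
\end{align}
Given $\ve G$, the columns of $\ve T$ are independent uniform words of the $K$ shifted codes. Their integer sum is denoted by $\ve W\in\mathbb Z^n$, and the distribution of $\ve W$ given $\ve G$ by $\PS$.

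\begin{definition}[Typical sumset, after \cite{ZG}]
A sequence of subsets $\mathcal K$ of the support of $\PS$ is a \emph{typical sumset} if $\PS(\mathcal K)\to1$ as $n\to\infty$.
\end{definition}

Define
\begin{align}
E_j:=R_1+D_j+\sum_{i>j}R_i\quad(j\in[1:K]),\qquad E:=\min_{j}E_j .
\end{align}
The value $E_j$ is the rate of one way of describing $\ve W$. We give the modulo sum of the first $j$ codewords, then their carries, and then the remaining codewords one by one. The main theorem says that for most codes the best of these $K$ descriptions is optimal.

\begin{theorem}[Typical sumsets of $K$ codes]\label{thm:main}
Consider the random ensemble with $k_K\to\infty$ and arbitrary fixed shifts. Then a.a.s.\ there is a typical sumset $\mathcal K_N$ with
\begin{align}
|\mathcal K_N|\doteq2^{nE},\qquad \PS(\ve w)\doteq2^{-nE}\quad\text{uniformly for }\ve w\in\mathcal K_N .
\end{align}
Moreover, a.a.s.\ every set whose probability under $\PS$ is at least a given positive constant has at least $2^{nE-o(n)}$ elements.
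\end{theorem}

For $K=2$ the exponent is that of (\ref{eq:ZG}). For three binary codes it is
\[
E=\min\{R_1+R_2+R_3,\;R_1+R_3+\tfrac12,\;R_1+2-\tfrac34\log3\}.
\]
No term in the minimum is redundant. Indeed $E_i-E_{i-1}=\Delta_i-R_i$, so $j$ is the unique minimizer when $R_i$ is slightly above $\Delta_i$ for $2\le i\le j$ and slightly below it for $i>j$.

Theorem \ref{thm:main} follows from a finer statement. For $\ve t\in\F^{n\times K}$ put
\begin{align}
\Phi_j(\ve t):=n\Big(R_1+\sum_{i>j}R_i\Big)+\sum_{a=1}^n\log\frac1{q\,p_j(t_{a1}+\dots+t_{aj})},\qquad
\Phi:=\min_j\Phi_j .\label{eq:Phij}
\end{align}

\begin{theorem}[Probability of the observed sum]\label{thm:fine}
There are $C,c>0$, depending only on $q$ and $K$, with the following property. In the random ensemble, for all lengths, dimensions and fixed shifts, and all $\lambda\ge0$,
\begin{align}
\PP\Big\{\Big|\log\frac1{\PS(\ve W)}-\Phi(\ve T)\Big|>\lambda\Big\}\le C\big(2^{-\lambda}+q^{-k_K}+2^{-cn}\big).
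\end{align}
The probability is over both $\ve G$ and $\ve M$.
\end{theorem}

Both theorems are proved in Section \ref{sec:proof}. To use Theorem \ref{thm:fine}, we compare $\ve T$ with a uniform matrix $\bar{\ve T}\in\F^{n\times K}$. Note that $\Phi_1=nE_1$ is constant. In general $\Phi_j(\bar{\ve T})$ is a sum of $n$ bounded i.i.d.\ terms, with mean $nE_j$ and variance $nV_j$, where
\[
V_j:=\operatorname{Var}[\log p_j(S_j)]
\]
is positive for $j\ge2$.

\begin{lemma}[Comparison with a uniform matrix]\label{lem:unif}
In the random ensemble, $\ve M$ has rank $K$ except with probability at most $q^{K-k_K}$. Given any such $\ve M$, the matrix $\ve T$ is uniform. Moreover, for every $\mathcal A\subseteq\F^{n\times K}$,
\begin{align}
\EE\big(\PP\{\ve T\in\mathcal A\mid\ve G\}-\PP\{\bar{\ve T}\in\mathcal A\}\big)^2\le3q^{2K-k_K}.\label{eq:quenched}
\end{align}
\end{lemma}
\begin{IEEEproof}
The first $k_K$ rows of $\ve M$ are uniform, so a union bound over the possible kernel vectors gives the rank estimate. A uniform $\ve G$ maps linearly independent vectors to independent uniform vectors, which gives the second claim.

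Apply the same argument to $[\ve M\ \ve M']$, where $\ve M'$ is an independent copy of $\ve M$. The resulting pair $(\ve T,\ve T')$ is within $\delta=q^{2K-k_K}$ of uniform in total variation. Put $\xi=\PP\{\ve T\in\mathcal A\mid\ve G\}$ and $\beta=\PP\{\bar{\ve T}\in\mathcal A\}$. Then $\EE\xi^2\le\beta^2+\delta$ and $\EE\xi\ge\beta-\delta$, and (\ref{eq:quenched}) follows.
\end{IEEEproof}

\subsection{The second-order term}

For $\epsilon\in(0,1)$, let $N_\epsilon$ be the least size of a set $\mathcal K$ with $\PS(\mathcal K)\ge1-\epsilon$. Let $Q$ be the tail function of the standard normal distribution.

\begin{theorem}[Size up to a polynomial factor]\label{thm:second}
Fix $\epsilon\in(0,1)$, $\delta>0$ and $j\in[2:K]$. Consider the random ensemble with $k_K\ge2\log n$, and suppose that $E_i\ge E+\delta$ for all $i\notin\{1,j\}$. Then a.a.s.
\begin{align}
\log N_\epsilon=\min\big\{nE_1,\;nE_j+\sqrt{nV_j}\,Q^{-1}(\epsilon)\big\}+O(\log n).\label{eq:second}
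\end{align}
\end{theorem}

For $K=2$ the condition on the $E_i$ is empty. So (\ref{eq:second}) also describes the transition at $R_2=D(q)$ in (\ref{eq:ZG}).

\begin{IEEEproof}
We adapt the classical argument for memoryless sources \cite{Strassen}. Write $x(\epsilon)$ for the minimum in (\ref{eq:second}). By Hoeffding's inequality, $\Phi(\bar{\ve T})=\min\{nE_1,\Phi_j(\bar{\ve T})\}$ except with exponentially small probability. Let $b$ be a large constant and put $x_\pm:=x(\epsilon\mp b/\sqrt n)=x(\epsilon)+O(1)$. The Berry--Esseen theorem gives
\[
\PP\{\Phi(\bar{\ve T})>x_+\}\le\epsilon-3/\sqrt n,\qquad
\PP\{\Phi(\bar{\ve T})\ge x_-\}\ge\epsilon+3/\sqrt n .
\]
We have $q^{-k_K}\le n^{-2}$. By (\ref{eq:quenched}), replacing $\bar{\ve T}$ by $\ve T$ and conditioning on $\ve G$ a.a.s.\ changes these two probabilities by at most $1/\sqrt n$. By Theorem \ref{thm:fine} and Markov's inequality, a.a.s.\ the conditional probability that $\log(1/\PS(\ve W))$ and $\Phi(\ve T)$ differ by more than $\log n$ is at most $1/\sqrt n$.

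For such $\ve G$, the points with $\PS(\ve w)\ge2^{-x_+}/n$ have total mass at least $1-\epsilon$. Hence $N_\epsilon\le n2^{x_+}$. The points with $\PS(\ve w)\le n2^{-x_-}$ have total mass at least $\epsilon+1/\sqrt n$. Any set of mass at least $1-\epsilon$ contains at least $1/\sqrt n$ of this mass. Hence $N_\epsilon\ge n^{-3/2}2^{x_-}$.
\end{IEEEproof}

\subsection{The symmetric case}

When all the codes have the same rate, there is a single threshold.

\begin{corollary}[Equal rates]
Consider the random ensemble with $k_1=\dots=k_K=k\to\infty$ and $R=\frac kn\log q$. Then a.a.s.
\begin{align}
|\mathcal K_N|\doteq
\begin{cases}
2^{nKR},&R\le D_K/(K-1),\\
2^{n(R+D_K)},&R> D_K/(K-1).
\end{cases}
\end{align}
If $k\ge2\log n$, then (\ref{eq:second}) holds with $j=K$.
\end{corollary}
\begin{IEEEproof}
Here $E_i=(K+1-i)R+D_i$. Its second differences in $i$ are negative and do not depend on $R$. So $E_i\ge\min\{E_1,E_K\}+\delta$ for $1<i<K$, with $\delta=\delta(q,K)>0$. Apply Theorems \ref{thm:main} and \ref{thm:second}.
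\end{IEEEproof}

\subsection{Entropy of sumsets}

Among nested linear codes, random ones nearly maximize the entropy of the sum.

\begin{theorem}[Entropy of the sum]\label{thm:entropy}
For every $\ve G$ and $\ve d$ we have $H(\PS)\le nE$. In the random ensemble with $k_K\ge2\log n$,
\begin{align}
\EE H(\PS)\ge nE-O(\sqrt n).
\end{align}
If in addition one $E_j$ is smaller than all the others by a fixed positive amount, the error term is $O(1)$.
\end{theorem}
\begin{IEEEproof}
Fix $\ve G$ and $j$, and let $\sigma_a=T_{a1}+\dots+T_{aj}$. The vector $(\sigma_a\bmod q)_a$ lies in a fixed coset of $\mathcal C_1$. Therefore
\[
H(\PS)\le nR_1+\sum_{a=1}^nH(\sigma_a\mid\sigma_a\bmod q)+n\sum_{i>j}R_i .
\]
The entries $T_{a1},\dots,T_{aj}$ are independent, and each is uniform or constant. So each conditional entropy is either $0$ or $D_{j'}$ for some $j'\le j$. This gives $H(\PS)\le nE_j$.

For the lower bound, note that $0\le\Phi\le nE_1$. Integrating the bound of Theorem \ref{thm:fine} over $0\le\lambda\le nE_1$ and using Lemma \ref{lem:unif}, we get
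\[
\EE H(\PS)=\EE\log\frac1{\PS(\ve W)}\ge\EE\Phi(\bar{\ve T})-O(1).
\]
Also $\EE\Phi(\bar{\ve T})\ge nE-\sum_j\sqrt{nV_j}$. Under the additional assumption, $\Phi(\bar{\ve T})=\Phi_j(\bar{\ve T})$ except with exponentially small probability, so $\EE\Phi(\bar{\ve T})=nE-o(1)$.
\end{IEEEproof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:fine}}\label{sec:proof}

We first express $\log(1/\PS(\ve W))$ as a minimum over all subspaces of $\F^K$. We then prove an information inequality for sums of digits, and use it to discard all but $K$ of the subspaces.

\subsection{A minimum over subspaces}

Let $L$ be a subspace of $\F^K$, whose elements we regard as row vectors. For a matrix $\ve t$ with $K$ columns, $\ve t\oplus L$ denotes the list of the cosets of its rows. Put
\[
L_t:=\{x\in L:x_i=0\text{ for all }i>t\},\qquad \ell_t:=\dim L_t .
\]
With $k_{K+1}=0$, the matrices in $\mathcal M$ have $k_t-k_{t+1}$ rows in which exactly the first $t$ entries are free. Hence $\ve M\oplus L$ is uniform on a set of size $q^{\rho(L)}$, where
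\begin{align}
\rho(L):=\sum_{t=1}^K(k_t-k_{t+1})(t-\ell_t).\label{eq:rho}
\end{align}
Let $U=(U_1,\dots,U_K)$. Let $P_L$ be the conditional distribution of $S_K$ given the coset $U\oplus L$, and let $P_L^n$ be its $n$-fold product. For $\ve t\in\F^{n\times K}$ with vector of integer row sums $\ve w$, define
\begin{align}
\Phi_L(\ve t):=\rho(L)\log q+\log\frac1{P^n_L(\ve w\mid\ve t\oplus L)},\qquad
\Phi_{\min}:=\min_L\Phi_L .
\end{align}
The subspaces that will matter are
\[
Z_j:=\{x\in\F^K: x_1\oplus\dots\oplus x_j=0,\ x_{j+1}=\dots=x_K=0\},\qquad j\in[1:K].
\]
For $L=Z_j$ we have $\ell_t=\min\{t,j\}-1$ and $\rho(L)=k_1+\sum_{i>j}k_i$. The coset $U\oplus Z_j$ records $S_j\bmod q$ and $U_{j+1},\dots,U_K$. So $\Phi_{Z_j}$ is the function $\Phi_j$ of (\ref{eq:Phij}).

\begin{lemma}[Two moment bounds]\label{lem:moments}
Let $\mathcal F$ be the event that $\ve M$ has rank $K$, and let $C_0$ be the number of subspaces of $\F^{2K}$. In the random ensemble,
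\begin{align}
\EE\big[2^{-\Phi_L(\ve T)}/\PS(\ve W)\big]&\le1\quad\text{for every }L,\label{eq:mom1}\\
\EE\big[2^{\Phi_{\min}(\ve T)}\PS(\ve W)\ve 1_{\mathcal F}\big]&\le C_0 .\label{eq:mom2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $\ve G$ and consider the probability distribution $\mu(\ve w):=\EE[P_L^n(\ve w\mid\ve T\oplus L)\mid\ve G]$. Since $\ve T\oplus L$ is a function of $\ve M\oplus L$, each of its possible values has probability at least $q^{-\rho(L)}$. So $\mu(\ve W)\ge2^{-\Phi_L(\ve T)}$. As $\EE[\mu(\ve W)/\PS(\ve W)\mid\ve G]\le1$, this proves (\ref{eq:mom1}).

For (\ref{eq:mom2}), let $\ve M'$ be an independent copy of $\ve M$, and let $\ve W'$ be the sum it produces with the same $\ve G$. Then $\PS(\ve W)=\PP\{\ve W'=\ve W\mid\ve G,\ve M\}$. As in \cite{LFPNG}, we sort the competing messages by their linear dependence on the true ones. For a subspace $\Gamma\subseteq\F^K\times\F^K$, let $\mathcal F_\Gamma$ be the event that $[\ve M\ \ve M']$ has row space $\Gamma$. The event $\mathcal F$ is the disjoint union of those $\mathcal F_\Gamma$ for which $\Gamma$ projects onto the first factor.

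Fix such a $\Gamma$ and put $L=\{x:(x,0)\in\Gamma\}$. Given $\ve M'$, at most one value of $\ve M\oplus L$ is compatible with $\mathcal F_\Gamma$. Thus $\PP\{\mathcal F_\Gamma\}\le q^{-\rho(L)}$.

Given $\mathcal F_\Gamma$, the rows of $[\ve G\ve M\ \ \ve G\ve M']$ are independent and uniform on $\Gamma$. In particular $\ve T$ is uniform. The fibre $\{x':(x,x')\in\Gamma\}$ depends only on $x\oplus L$. So the conditional distribution of $\ve W'$ given $\mathcal F_\Gamma$ and $\ve T$ has the form $\mu_\Gamma(\cdot\mid\ve T\oplus L)$. Therefore
\[
\EE\big[2^{\Phi_L(\ve T)}\ve 1\{\ve W'=\ve W\}\mid\mathcal F_\Gamma\big]
=q^{\rho(L)}\,\EE\left[\frac{\mu_\Gamma(\ve W\mid\ve T\oplus L)}{P_L^n(\ve W\mid\ve T\oplus L)}\,\middle|\,\mathcal F_\Gamma\right]\le q^{\rho(L)},
\]
because the denominator is the conditional distribution of $\ve W$ given $\ve T\oplus L$. Since $\Phi_{\min}\le\Phi_L$, each $\Gamma$ contributes at most $1$ to (\ref{eq:mom2}).
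\end{IEEEproof}

\subsection{An information inequality for sums of digits}

Fix $t,s\ge1$ and put $X=(U_{t+1},\dots,U_{t+s})$ and $Y=S_{t+s}$. For a subspace $\Lambda\subseteq\F^s$ define
\begin{align}
g(\Lambda):=I(X;Y\mid X\oplus\Lambda),\qquad
\bar\Delta(t,s):=\frac{I(X;Y)}s=\frac{\Delta_{t+1}+\dots+\Delta_{t+s}}s .
\end{align}
Let $\Lambda_0\subseteq\F^s$ be the hyperplane of vectors with modulo sum zero, and let $\Lambda_1$ be the line of constant vectors. These two subspaces need direct estimates, which we give in Appendices \ref{app:sum} and \ref{app:line}.

\begin{lemma}[The modulo sum]\label{lem:sum}
Let $A(t,s):=I(U_{t+1}\oplus\dots\oplus U_{t+s};S_{t+s})$. For $t\ge1$ and $s\ge2$ we have $A(t,s)<\bar\Delta(t,s)$.
\end{lemma}

\begin{lemma}[The constant vectors]\label{lem:line}
For $t\ge1$ and $s\ge2$ we have $g(\Lambda_1)>\bar\Delta(t,s)$.
\end{lemma}

All other subspaces are handled by submodularity and permutation symmetry. This reduction to invariant subspaces was used by Silas \cite[Sec.~5]{Silas} to compute a list-decoding threshold.

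\begin{lemma}[Key inequality]\label{lem:key}
For $t,s\ge1$ and every subspace $\Lambda\subseteq\F^s$,
\begin{align}
g(\Lambda)\ge\bar\Delta(t,s)\dim\Lambda ,
\end{align}
with equality only for $\Lambda=\{0\}$ and $\Lambda=\F^s$.
\end{lemma}
\begin{IEEEproof}
We may assume $s\ge2$. Let $\psi(\Lambda)=g(\Lambda)-\bar\Delta(t,s)\dim\Lambda$, which vanishes at $\{0\}$ and $\F^s$. We have
\begin{align}
g(\Lambda)=\dim\Lambda\cdot\log q-H(X\mid Y)+H(X\oplus\Lambda\mid Y).\label{eq:g}
\end{align}
The cosets $X\oplus\Lambda$ and $X\oplus\Lambda'$ together determine $X\oplus(\Lambda\cap\Lambda')$, and each of them determines $X\oplus(\Lambda+\Lambda')$. Submodularity of entropy gives
\[
\psi(\Lambda\cap\Lambda')+\psi(\Lambda+\Lambda')\le\psi(\Lambda)+\psi(\Lambda').
\]
So the set of minimizers of $\psi$ is closed under sums and intersections. It is also closed under permutations of the coordinates. The sum of all permuted copies of a minimizer is thus a permutation-invariant minimizer.

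Suppose an invariant subspace contains a vector $x$ with $x_i\ne x_j$. Subtracting the vector with these two entries exchanged shows that it contains a difference of two unit vectors, and hence all of $\Lambda_0$. So the only invariant subspaces are $\{0\}$, $\Lambda_1$, $\Lambda_0$ and $\F^s$. By Lemmas \ref{lem:sum} and \ref{lem:line}, $\psi(\Lambda_0)=\bar\Delta(t,s)-A(t,s)>0$ and $\psi(\Lambda_1)>0$. Therefore $\min\psi=0$, and the permuted copies of any nonzero minimizer span $\F^s$.

It remains to treat equality. Take a nonzero minimizer of least dimension, and suppose that it is not $\F^s$. Add its permuted copies one at a time. Let $\Lambda'$ be the last partial sum different from $\F^s$, and let $\Lambda''$ be the next copy. The minimizer $\Lambda'\cap\Lambda''$ is smaller than $\Lambda''$, so it is zero. Hence $X=X'\oplus X''$ with unique components $X'\in\Lambda'$ and $X''\in\Lambda''$. By (\ref{eq:g}),
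\[
I(X';X''\mid Y)=\psi(\Lambda')+\psi(\Lambda'')=0 .
\]
Since $t\ge1$, the possible values of $X$ given $Y=1$ are zero and the $s$ unit vectors. Given $Y=1$, the component $X'$ therefore takes at least $1+\dim\Lambda'$ values, and $X''$ takes at least $1+\dim\Lambda''$. Conditional independence forces $s+1\ge(1+\dim\Lambda')(1+\dim\Lambda'')>s+1$, a contradiction.
\end{IEEEproof}

\subsection{Only $K$ subspaces matter}

\begin{lemma}[Discarding subspaces]\label{lem:discard}
There is $\gamma=\gamma(q,K)>0$ such that the following hold for all $n\ge k_1\ge\dots\ge k_K$.
\begin{enumerate}
\item If $L\not\subseteq Z_K$, then $\Phi_L\ge\Phi_{L\cap Z_K}+(n-k_1)\log q$ pointwise.
\item If $L\subseteq Z_K$ and $L\notin\{Z_1,\dots,Z_K\}$, then $\EE\Phi_L(\bar{\ve T})\ge n(E+\gamma)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The subspace $L'=L\cap Z_K$ has index $q$ in $L$. Points of $u\oplus L$ with the same integer sum $w$ as $u$ lie in $u\oplus L'$. Hence $P_L(w\mid u\oplus L)=P_{L'}(w\mid u\oplus L')/q$. Passing from $L$ to $L'$ lowers each $\ell_t$ by at most one, so $\rho(L')\le\rho(L)+k_1$. The claim follows.

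2) Put $f(L):=H(S_K\mid U\oplus L)$, so that $\EE\Phi_L(\bar{\ve T})=\rho(L)\log q+nf(L)$. Let $1\le t<t+s\le K$, and let $\Lambda$ be the projection of $L_{t+s}$ to the coordinates $[t+1:t+s]$. Then $\dim\Lambda=\ell_{t+s}-\ell_t$. With $X$ and $Y$ as above, knowing $U\oplus L_t$ is the same as knowing $U\oplus L_{t+s}$ and $X$. Also, the pair $(S_K,U\oplus L_{t+s})$ determines $(Y,X\oplus\Lambda)$. Using Lemma \ref{lem:key} in the last step, we get
\begin{align}
f(L_{t+s})-f(L_t)&=I(X;S_K\mid U\oplus L_{t+s})\nonumber\\
&\ge\dim\Lambda\cdot\log q-H(X\mid Y,X\oplus\Lambda)\nonumber\\
&=g(\Lambda)\ge\frac{\ell_{t+s}-\ell_t}{s}\,(\Delta_{t+1}+\dots+\Delta_{t+s}).\label{eq:block}
\end{align}

Let $\phi$ be the least concave majorant of $t\mapsto\ell_t$ on $[1:K]$. Its slopes $\alpha_i:=\phi(i)-\phi(i-1)$ satisfy $1\ge\alpha_2\ge\dots\ge\alpha_K\ge0$. It agrees with $\ell_t$ at the endpoints of its maximal linear pieces. We have $L_1=\{0\}$ because $L\subseteq Z_K$. Summing (\ref{eq:block}) over the pieces gives
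\begin{align}
f(L)\ge\sum_{i=2}^K\alpha_i\Delta_i .\label{eq:f}
\end{align}
By Lemma \ref{lem:key}, equality requires every slope to be $0$ or $1$. In that case $\ell_K=\ell_j=j-1$ for some $j$, and so $L=L_j=Z_j$. There are finitely many other subspaces, and for them (\ref{eq:f}) holds with a common margin $\gamma>0$.

Put $\alpha_1=1$, $\alpha_{K+1}=0$ and $\beta_j=\alpha_j-\alpha_{j+1}$. The $\beta_j$ are nonnegative and sum to $1$. The right side of (\ref{eq:f}) equals $\sum_j\beta_jD_j$. Moreover
\[
\ell_t\le\phi(t)=\sum_j\beta_j(\min\{t,j\}-1),
\]
so $\rho(L)\ge\sum_j\beta_j\rho(Z_j)$ by (\ref{eq:rho}). Hence $\EE\Phi_L(\bar{\ve T})\ge n\sum_j\beta_jE_j+n\gamma\ge n(E+\gamma)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fine}]
By (\ref{eq:mom1}) for $L=Z_1,\dots,Z_K$ and Markov's inequality, the event $\log(1/\PS(\ve W))>\Phi(\ve T)+\lambda$ has probability at most $K2^{-\lambda}$. By (\ref{eq:mom2}), the probability that $\mathcal F$ holds and $\log(1/\PS(\ve W))<\Phi_{\min}(\ve T)-\lambda$ is at most $C_02^{-\lambda}$.

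The event $\mathcal F$ fails with probability at most $q^{K-k_K}$, and $\ve T$ is uniform given $\mathcal F$. So it remains to show that $\Phi_{\min}(\bar{\ve T})=\Phi(\bar{\ve T})$ except with probability $O(2^{-cn})$. Each $\Phi_L(\bar{\ve T})$ is a constant plus $n$ independent terms in $[0,K\log q]$. By Hoeffding's inequality, all of them are within $n\gamma/3$ of their means except with such a probability. On that event, Lemma \ref{lem:discard} shows that the minimum is attained at some $Z_j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let
\[
\mathcal K_N:=\big\{\ve w:\ |\log(1/\PS(\ve w))-nE|\le2n^{2/3}\big\}.
\]
By Lemma \ref{lem:unif} and Chebyshev's inequality, $|\Phi(\ve T)-nE|\le n^{2/3}$ with probability tending to $1$. Theorem \ref{thm:fine} with $\lambda=n^{2/3}$ gives $\delta_n:=1-\EE\PS(\mathcal K_N)\to0$. By Markov's inequality, a.a.s.\ $\PS(\mathcal K_N)\ge1-\sqrt{\delta_n}$. For such $\ve G$, every set $\mathcal K$ satisfies
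\[
|\mathcal K|\ge\big(\PS(\mathcal K)-\sqrt{\delta_n}\big)2^{nE-2n^{2/3}} .
\]
Together with $|\mathcal K_N|\le2^{nE+2n^{2/3}}$, this proves all the claims.
\end{IEEEproof}

\section{Application to the adder multiple access channel}

In the $K$-user $q$-ary adder channel, each user sends a symbol from $[0:q-1]$ and the receiver sees their integer sum. Suppose that user $i$ sends the $i$-th column of $\ve T$, with no shaping or symbol mapping, and that the receiver wants all the messages. An achievable region follows from \cite[Cor.~2]{LFPNG}, with one condition for each subspace. For $q=K=2$, Sen and Kim \cite[Ex.~2]{SK} showed that the two rates cannot both exceed $1/2$. Lemma \ref{lem:discard} reduces the general region to $K-1$ inequalities, and Theorem \ref{thm:entropy} supplies the converse.

\begin{theorem}[Rate region of nested coset codes]
Fix $\log q>R_1\ge\dots\ge R_K>0$ and let $k_i=\lfloor nR_i/\log q\rfloor$. If
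\begin{align}
R_2+\dots+R_j<D_j\qquad\text{for all }j\in[2:K],\label{eq:region}
\end{align}
then there are $\ve G$ and $\ve d$ for which $\ve M$ can be recovered from $\ve W$ with vanishing error probability. If $R_2+\dots+R_j>D_j$ for some $j$, no choice of $\ve G$ and $\ve d$ has this property.
\end{theorem}
\begin{IEEEproof}
Rounding changes the rates by $O(1/n)$, which does not affect the strict inequalities. In the second case $E_j<E_1$, so Theorem \ref{thm:entropy} gives $H(\ve M\mid\ve W)\ge n(E_1-E_j)$ for every code. Fano's inequality bounds the error probability away from zero.

Now assume (\ref{eq:region}), which says that $E_j>E_1$ for all $j\ge2$. Choose $\ve G$ and $\ve d$ independently and uniformly. Then $\ve T$ is uniform and independent of $\ve G$. The receiver can fail only if $\ve T\oplus\ve G\ve A$ has the same row sums as $\ve T$ for some nonzero $\ve A\in\mathcal M$.

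At most $2^{nE_1}q^{-\rho(L)}$ matrices $\ve A\in\mathcal M$ have row space $L$. For each of them the rows of $\ve G\ve A$ are independent and uniform on $L$. So the failure probability given $\ve T$ is at most
\[
\sum_{L\ne\{0\}}2^{nE_1-\Phi_L(\ve T)} .
\]
By (\ref{eq:region}), Lemma \ref{lem:discard} and $R_1<\log q$, the mean of $\Phi_L(\ve T)/n$ exceeds $E_1$ by a positive constant for every $L\ne\{0\}$. Hence the sum tends to zero in probability, and the average error probability vanishes.
\end{IEEEproof}

\begin{remark}
The supremum of the achievable common rates is $D_K/(K-1)$. If instead $R_1$ approaches $\log q$ and the other rates approach $D_K/(K-1)$ from below, the sum rate approaches $H(S_K)$. This is the sum rate of independent random codebooks with uniform inputs.
\end{remark}

\appendices

\section{Some properties of $D_j$}\label{app:D}

We have $\Delta_m=I(U_1;S_m)$. By the chain rule,
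\[
\Delta_m-\Delta_{m+1}=I(U_1;S_{m+1}\mid U_2)-I(U_1;S_{m+1})=I(U_1;U_2\mid S_{m+1}).
\]
This is positive, because given $S_{m+1}=1$ either of $U_1,U_2$ can equal $1$, but not both. So $\Delta_m$ is strictly decreasing.

We also need a lower bound. Let $\bar u=(q-1)/2$ and $\sigma^2=(q^2-1)/12$ be the mean and variance of $U_1$. The product formula for $\sinh$ and the identity $\sum_{k\ge1,\,q\nmid k}k^{-2}=\frac{\pi^2}6(1-q^{-2})$ give
\[
\EE e^{z(U_1-\bar u)}=\frac{\sinh(qz/2)}{q\sinh(z/2)}
=\prod_{k\ge1,\ q\nmid k}\Big(1+\frac{q^2z^2}{4\pi^2k^2}\Big)\le e^{\sigma^2z^2/2}.
\]
By the variational formula for relative entropy, a distribution on $[0:q-1]$ with mean $\bar u+x$ has divergence at least $x^2\log e/(2\sigma^2)$ from the uniform one. The conditional mean $\EE[U_1\mid S_m]=S_m/m$ has variance $\sigma^2/m$. Hence $\Delta_m\ge(\log e)/(2m)$. By convexity of $1/m$,
\begin{align}
\bar\Delta(t,s)\ge\frac{\log e}{2t+s+1}.\label{eq:Dlower}
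\end{align}

\section{Proof of Lemma \ref{lem:sum}}\label{app:sum}

Given $S_{t+s}$, the residues of $S_t$ and $S_{t+s}-S_t$ modulo $q$ determine each other. Both are unconditionally uniform, so $A(t,s)=A(s,t)$. For $t=1$ this gives $A(1,s)=\Delta_{s+1}<\bar\Delta(1,s)$. For $s>t$ we have $\bar\Delta(s,t)\le\bar\Delta(t,s)$, since $\Delta_m$ decreases. It therefore suffices to treat $t\ge s\ge2$.

\subsection{The case $t=s=2$}

Write $U_1+U_2=r+qB$ and $U_3+U_4=r'+qB'$, with residues $r,r'$ and carries $B,B'$. Given the residues, the carries are independent Bernoulli variables with parameters $p=(q-1-r)/q$ and $p'=(q-1-r')/q$. Let $h$ be the binary entropy function and put $J=H(B+B'\mid r,r')$. Then $D_2=\EE h(p)$. Also $H(S_4\mid r')=\log q+J$, so $A(2,2)=D_4-J$. We must show that
\begin{align}
D_4<2J-D_2 .\label{eq:22}
\end{align}

We use the standard bounds $4z(1-z)\le h(z)\le2\sqrt{z(1-z)}$ (see \cite{Topsoe}). Put $x=p(1-p')$ and $y=p'(1-p)$. For fixed residues, the entropy of $B+B'$ is
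\[
h(p)+h(p')-(x+y)\,h\Big(\frac x{x+y}\Big)\ge h(p)+h(p')-2\sqrt{xy},
\]
where the subtracted term is zero if $x+y=0$. Let $\nu:=\EE[p(1-p)]=(1-q^{-2})/6$. Since $\PP\{p\ne0\}=1-1/q$, the Cauchy--Schwarz inequality gives
\[
\EE\sqrt{xy}=\big(\EE\sqrt{p(1-p)}\big)^2\le(1-1/q)\nu .
\]
Together with $D_2\ge4\nu$, this yields
\[
2J-D_2\ge3D_2-4(1-1/q)\nu\ge(8+4/q)\nu .
\]
For $q=2$ the right side is $5/4$, while $D_4=2-\frac38\log6<1.04$. For $q\ge3$ it is at least $4/3$. The bound $H(S_4)\le\frac12\log\big(2\pi e(\operatorname{Var}S_4+\frac1{12})\big)$ for integer random variables \cite{CT} gives $D_4\le\frac12\log(2\pi e/3)<1.26$. This proves (\ref{eq:22}).

\subsection{The case $t\ge3$, $s\ge2$}

Let $\omega=e^{2\pi i/q}$, write $\|F\|^2=\EE|F|^2$, and put
\[
\chi(t,s):=\sum_{a=1}^{q-1}\big\|\EE[\omega^{aS_t}\mid S_{t+s}]\big\|^2 .
\]
By Parseval's identity, this is the mean $\chi^2$-divergence from uniform of the distribution of $S_t\bmod q$ given $S_{t+s}$. Hence $\chi(t,s)=\chi(s,t)$ and
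\begin{align}
A(t,s)\le\chi(t,s)\log e .\label{eq:Achi}
\end{align}

We use a projection bound of the kind that underlies the maximal correlation formula of Dembo, Kagan and Shepp \cite{DKS}. Let $F=\sum_{I\subseteq[1:N]}F_I$ be the orthogonal Hoeffding decomposition \cite{ES} of a function of $U_1,\dots,U_N$. Suppose that for every $m\ge0$, at most a fraction $\theta$ of the sets $I$ of size $m$ have $F_I\ne0$. Then
\begin{align}
\|\EE[F\mid S_N]\|^2\le\theta\|F\|^2 .\label{eq:proj}
\end{align}
Indeed, $\Psi=\EE[F\mid S_N]$ is a symmetric function, so $\|\Psi_I\|$ depends only on $|I|$. Thus $\|\Psi\|^2=\sum_I\langle F_I,\Psi_I\rangle\le\|F\|\sqrt\theta\,\|\Psi\|$.

First take $F=\EE[\omega^{aS_t}\mid S_{t+2}]$ and $N=t+s$. This function has mean zero and depends on $t+2$ variables, so $\theta=(t+2)/(t+s)$ is admissible. Since $\EE[F\mid S_N]=\EE[\omega^{aS_t}\mid S_N]$, we get
\begin{align}
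\chi(t,s)\le\frac{t+2}{t+s}\,\chi(2,t).\label{eq:chi1}
\end{align}

Next put $\varphi_a(y)=\EE[\omega^{aU_1}\mid S_2=y]$ and $v_a=\|\varphi_a(S_2)\|^2$. Take $N=t+2\ge5$ and
\[
F=\varphi_a(U_1+U_3)\,\varphi_a(U_2+U_4).
\]
Then $\EE[F\mid S_N]=\EE[\omega^{aS_2}\mid S_N]$ and $\|F\|^2=v_a^2$. Both factors have mean zero. So $F_I\ne0$ only if $I\subseteq[1:4]$ meets both $\{1,3\}$ and $\{2,4\}$. There are four such sets of size two, four of size three and one of size four. For $N\ge5$ we have $\binom N3\ge\binom N2$ and $4\binom N4\ge\binom N2$, so $\theta=4/\binom N2$ is admissible. With (\ref{eq:chi1}) this gives
\begin{align}
\chi(t,s)\le\frac{8v}{(t+1)(t+s)},\qquad v:=\sum_{a=1}^{q-1}v_a^2 .
\end{align}
We show below that $v<5/18$. It follows that
\[
(2t+s+1)\chi(t,s)\le\frac{8v(2t+3)}{(t+1)(t+2)}=8v\Big(\frac1{t+1}+\frac1{t+2}\Big)\le\frac{18}5v<1 .
\]
By (\ref{eq:Dlower}) and (\ref{eq:Achi}), this proves the lemma.

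\subsection{The bound $v<5/18$}

Given the value of $S_2$, the digit $U_1$ is uniform on an interval of $m$ integers, and that value has probability $m/q^2$. Each $m\in[1:q-1]$ occurs for two values of $S_2$, and $m=q$ for one. Parseval's identity gives $\sum_{a=0}^{q-1}|\varphi_a|^2=q/m$. Averaging and removing the term $a=0$, we obtain
\begin{align}
\sum_{a=1}^{q-1}v_a=1-\frac1q .\label{eq:trace}
\end{align}
Also $v_a=v_{q-a}$. Hence $v=1/4$ for $q=2$ and $v=2/9$ for $q=3$.

Let $q\ge5$ and $1\le a<q/2$. Summing the geometric series and pairing $m$ with $q-m$ gives
\[
v_a=\frac2{q^2}\sum_{m=1}^{q-1}\frac{\sin^2(\pi am/q)}{m\sin^2(\pi a/q)}
=\frac1{q\sin^2(\pi a/q)}\sum_{m=1}^{q-1}\frac{\sin^2(\pi am/q)}{m(q-m)} .
\]
Now $|\sin(\pi am/q)|\le a\sin(\pi m/q)\le4am(q-m)/q^2$. Since $q$ is prime, we also have $\sum_{m=1}^{q-1}|\sin(\pi am/q)|=\cot\frac\pi{2q}\le2q/\pi$. Therefore
\[
v_a\le\frac{8a}{\pi q^2\sin^2(\pi a/q)} .
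\]
There are three cases.
\begin{itemize}
\item For $a=1$, the inequality $\sin^2x\ge x^2(1-x^2/3)$ gives $q^2\sin^2(\pi/q)\ge\pi^2(1-1/q)$. So $(1-1/q)v_1\le8/\pi^3<0.26$.
\item For $a=2$, we have $q\sin(2\pi/q)\ge5\sin(2\pi/5)>4.7$. So $v_2<0.24$.
\item For $a\ge3$, we have $q\sin(\pi a/q)\ge2a$. So $v_a\le2/(3\pi)<0.22$.
\end{itemize}
By (\ref{eq:trace}), $v\le(1-1/q)\max_{a\ne0}v_a<0.26<5/18$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:line}}\label{app:line}

We first show that moving the values of a summand closer together cannot raise the entropy of the sum. Closely related inequalities are due to Madiman, Wang and Woo \cite{MWW} on the integers, and to Aishwarya et al.\ \cite{AALMZ} in Euclidean space. In particular, the comparison used below for $q\nmid s$ is a special case of \cite[Prop.~2.3]{MWW}. We give a direct proof of the form that we need.

\begin{lemma}[Monotone contractions]\label{lem:contract}
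Let $t\ge1$, and let $\xi$ be an integer random variable with finite support, independent of $S_t$. If $\kappa:\mathbb Z\to\mathbb Z$ satisfies $\kappa(y+1)-\kappa(y)\in\{0,1\}$ for all $y$, then $H(S_t+\kappa(\xi))\le H(S_t+\xi)$.
\end{lemma}
\begin{IEEEproof}
On a finite interval, $\kappa$ is a translate of a composition of maps $y\mapsto y-\ve 1\{y>\tau\}$. So it suffices to treat one such map. Put $B=\ve 1\{\xi>\tau\}$, $Y=S_t+\xi$ and $Y'=Y-B$. Since $H(Y\mid B)=H(Y'\mid B)$, we need to show that $H(B\mid Y)\le H(B\mid Y')$.

Let $\alpha(y)=\PP\{Y'=y,B=0\}$ and $\beta(y)=\PP\{Y'=y,B=1\}$. The corresponding probabilities for $Y$ are $\alpha(y)$ and $\beta(y-1)$. The sequence $p_t$ is log-concave, being a convolution of uniform distributions on intervals. Thus
\[
p_t(y-x)p_t(y'-x')\ge p_t(y'-x)p_t(y-x')\qquad\text{for }x\le x',\ y\le y'.
\]
The variable $\xi-B$ is at most $\tau$ when $B=0$, and at least $\tau$ when $B=1$. Hence $\alpha(y)\beta(y')\ge\alpha(y')\beta(y)$ for $y\le y'$. So for each $z>0$ there is a threshold $y_0$ such that
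\[
\sum_y\min\{\alpha(y),z\beta(y)\}=\sum_{y\le y_0}z\beta(y)+\sum_{y>y_0}\alpha(y)
\ge\sum_y\min\{\alpha(y),z\beta(y-1)\}.
\]
The inequality uses $\sum_{y\le y_0}\beta(y)\ge\sum_{y\le y_0}\beta(y-1)$. Now integrate over $z$, using
\[
\int_0^\infty\frac{\min\{\alpha,z\beta\}}{z(1+z)}\,dz=\alpha\ln\frac{\alpha+\beta}\alpha+\beta\ln\frac{\alpha+\beta}\beta .
\]
The result is $H(B\mid Y')\ge H(B\mid Y)$.
\end{IEEEproof}

We now prove Lemma \ref{lem:line}. For $b\in\F^s$ and $x\in\F$, let $\sigma_b(x)=\sum_{i=1}^s(x\oplus b_i)$, where the outer sum is over the integers. Let $U_0$ be a uniform digit independent of $S_t$. Then
\begin{align}
g(\Lambda_1)+H_t=q^{-s}\sum_{b\in\F^s}H\big(S_t+\sigma_b(U_0)\big).\label{eq:avg}
\end{align}

\emph{Case $q\nmid s$.} Since $\sigma_b(x)\equiv sx+\sum_ib_i\pmod q$, the function $\sigma_b$ takes $q$ distinct values. Apply Lemma \ref{lem:contract} with $\kappa(y)=\#\{x:\sigma_b(x)\le y\}$, which makes $\kappa(\sigma_b(U_0))$ uniform on $[1:q]$. Every entropy on the right of (\ref{eq:avg}) is then at least $H_{t+1}$. So $g(\Lambda_1)\ge\Delta_{t+1}>\bar\Delta(t,s)$.

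\emph{Case $q\mid s$.} For $j\in[0:q]$ let $\eta(j)=H(S_t+qB_j)$, where $B_j\in\{0,1\}$ is independent of $S_t$ and $\PP\{B_j=0\}=j/q$. The function $\eta$ is concave, and $\eta(j)=\eta(q-j)$ by the symmetry of $p_t$. So it is nondecreasing up to $j_0=\lfloor q/2\rfloor$ and nonincreasing from there on.

Fix $b_1,\dots,b_{s-1}$ and put $\sigma'(x)=\sum_{i<s}(x\oplus b_i)$. Since $q\nmid s-1$, this function takes $q$ distinct values. Hence $F(\tau):=\#\{x:\sigma'(x)\le\tau\}$ rises from $0$ to $q$ in steps of $0$ or $1$. Choose an integer $\tau^*$ with $F(\tau^*)=j_0$, and put $\tau_j=\tau^*+j-j_0$ for $j\in[1:q]$. Then $F(\tau_j)$ lies between $j_0$ and $j$, so
\[
\eta(F(\tau_j))\ge\eta(j).
\]

For each $b_s$ there is exactly one $j\in[1:q]$ with $\tau_j\equiv\sum_{i\le s}b_i\pmod q$, and this correspondence is a bijection. For this $j$, the number $\sigma_b(x)$ is the least integer that is at least $\sigma'(x)$ and congruent to $\tau_j$. So $\sigma_b(x)\le\tau_j$ if $\sigma'(x)\le\tau_j$, and $\sigma_b(x)\ge\tau_j+q$ otherwise. Apply Lemma \ref{lem:contract} to the map that clips to $[\tau_j:\tau_j+q]$. It gives
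\[
H\big(S_t+\sigma_b(U_0)\big)\ge\eta(F(\tau_j))\ge\eta(j).
\]

Given $U_{t+1}\oplus U_{t+2}=r$, the carry of these two digits is zero with probability $(r+1)/q$. Averaging over $b$ in (\ref{eq:avg}), we therefore obtain
\[
g(\Lambda_1)+H_t\ge\frac1q\sum_{j=1}^q\eta(j)=H(S_{t+2}\mid U_{t+1}\oplus U_{t+2})=H_{t+2}-A(t,2).
\]
By Lemma \ref{lem:sum}, $g(\Lambda_1)\ge2\bar\Delta(t,2)-A(t,2)>\bar\Delta(t,2)\ge\bar\Delta(t,s)$. \hfill$\blacksquare$

\end{document}
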